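\documentclass[a4paper]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\title{On the Consistency of Bivariate Landmark Estimators: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bivariate conditional transition rates describe the dependence between two jumps of a multi-state process that need not be Markov. Bathke introduced landmark Nelson-Aalen and Aalen-Johansen estimators for these rates and the associated probabilities, together with a theorem on their strong uniform consistency under right censoring. We give a short proof that rests on the strong law of large numbers and one Gronwall-type bound. The original argument takes for granted that no expected transitions lie where the bivariate occupation probability vanishes. We show that this property can fail, and that the theorem holds precisely in the models that have it.
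\end{abstract}

\section{Introduction}

In survival statistics, a distribution is often estimated in two steps: a cumulative hazard is estimated from censored data, and an integral equation turns it into probabilities. For a pair of lifetimes this recipe gives the Volterra estimator, which is attributed to Bickel, see Dabrowska \cite{Dab} and Gill, van der Laan \& Wellner \cite{GLW}. For multi-state models it gives the Aalen-Johansen estimator. Datta \& Satten \cite{DS} and Putter \& Spitoni \cite{PS} developed its use without the Markov assumption, and Bladt \& Furrer \cite{BlF} proved strong consistency after truncating the denominators at a level $\epsilon>0$.

Bathke \cite{B} joined these two lines of work by constructing estimators for the bivariate rates and probabilities of Bathke \& Christiansen \cite{BC}. The main result, \cite[Theorem 5.9]{B}, is almost sure uniform convergence as first $n\to\infty$ and then $\epsilon\to0$. Its proof, the only one we know of, follows \cite{GLW} in showing that the estimators are continuous functionals of the empirical processes. It uses two-dimensional variation norms, Hadamard differentiability of the integral, an explicit solution formula, the Duhamel equality for Peano series, repeated integration by parts in the plane, and the univariate results of \cite{BlF}. Bathke \& Furrer \cite{BaF} later added asymptotic normality and refer back to this theorem for the limit in $\epsilon$.

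We avoid the continuity of these functionals in the supremum norm altogether. The error in a Volterra equation is bounded by the residual that appears when the limit is inserted into the estimated equation. This limit is deterministic, so the residual is a centred sample mean up to a negligible term, and the Glivenko-Cantelli argument applies to it directly. That argument accepts any bounded measurable integrand, which is why no integration by parts is needed. One estimate then covers rates and probabilities, in one and in two dimensions.

The ingredients are classical. Bounding the error by the residual is the standard analysis of quadrature methods for integral equations, see Anselone \cite{An}. The exponential bound behind it is the usual estimate for iterated integrals, see Gill \& Johansen \cite{GJ} and \cite{GLW}. Replacing an empirical denominator by its limit is familiar from the Nelson-Aalen estimator, see Shorack \& Wellner \cite[Chapter 7]{SW}. Everything that we need is proved below.

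One correction to the statement is unavoidable. The proof in \cite{B} uses a support property, \eqref{eq:support} below, as though it held in every model. It does not, and whenever it fails the conclusion of the theorem is false. We therefore prove that the conclusion is equivalent to this property, under the assumptions of \cite{B} and no others.

Sections \ref{sec:model} and \ref{sec:notation} fix the model and the notation, and Section \ref{sec:rates} derives the forward equation. Section \ref{sec:est} contains Theorem \ref{thm:main} and its proof. Section \ref{sec:example} gives a model without the support property. Two elementary lemmas are proved in the Appendix.

\section{Multi-state modelling framework}\label{sec:model}

Let $Z$ be a c\`adl\`ag jump process on a finite state space $\Z$, and fix a time $s\ge0$. Put $I_i(t):=\ind{Z(t)=i}$. For $i\ne j$ let $N_{ij}$ be the random measure that counts the jumps from $i$ to $j$, and let $N_{ii}:=-\sum_{j\ne i}N_{ij}$. Counting entries and exits gives
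\begin{align}\label{eq:flow}
I_j(t)-I_j(s)=\sum_{i\in\Z}N_{ij}((s,t]),\quad t\ge s.
\end{align}
As in \cite{B}, we assume that
\begin{align}\label{eq:moment}
\E\big[N_{ij}((s,t])^2\big]<\infty,\quad t\ge s,\ i,j\in\Z,
\end{align}
and that the landmark $\xi$ is a discrete random variable with $\sigma(Z(s))\subseteq\sigma(\xi)$. We fix a value $z$ with $\Prob(\xi=z)>0$ and suppress it in the notation. On $\{\xi=z\}$ the vector $(I_i(s))_{i\in\Z}$ equals a deterministic unit vector $a$.

\section{Notation}\label{sec:notation}

Inequalities between points of $\mathbb{R}^2$, strict ones included, are meant in both coordinates, and a scalar $c$ stands for $(c,c)$ where needed. Thus $(s,t]$ and $[s,t]$ may be rectangles, and $f(u^-)$ is the limit of $f(v)$ as $v\to u$ with $v<u$. Fix $\tau=(\tau_1,\tau_2)>s$ and put $\tau^*:=\tau_1\vee\tau_2$.

We treat both dimensions at once. An index is either \emph{univariate}, $i\in\Z$, with time domain $T_i:=(s,\tau^*]$, or \emph{bivariate}, $i=(i_1,i_2)\in\Z^2$, with time domain $T_i:=(s,\tau]$. In a pair $ij$ both indices are of the same kind. For bivariate indices we set
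\[
I_i(t):=I_{i_1}(t_1)I_{i_2}(t_2),\qquad N_{ij}:=N_{i_1j_1}\otimes N_{i_2j_2}.
\]
Let $D$ be the Banach space of families $f=(f_i)_{i\in\Z\cup\Z^2}$ of bounded Borel functions $f_i:T_i\to\mathbb{R}$ such that $f_i(u^-)$ exists for all $u\in T_i$, with norm $\|f\|:=\sum_i\sup|f_i|$. The function $u\mapsto f_i(u^-)$ is again Borel and bounded by $\sup|f_i|$.

For a family $A=(A_{ij})$ of finite signed measures $A_{ij}$ on $T_i$ we write
\[
A_{ij}(t):=A_{ij}((s,t]),\qquad \|A\|:=\sum_{i,j}\sup_{t\in T_i}|A_{ij}(t)|,\qquad \|A\|_v:=\sum_{i,j}|A_{ij}|(T_i),
\]
so that $\|A\|\le\|A\|_v$. The formula
\[
(K_Af)_j(t):=\sum_i\int_{(s,t]}f_i(u^-)\,A_{ij}(\d u)
\]
defines a linear operator on $D$ of norm at most $\|A\|_v$.

\section{Conditional Transition Rates}\label{sec:rates}

Let $P_i(t):=\E[I_i(t)\mid\xi=z]$ and $Q_{ij}:=\E[N_{ij}\mid\xi=z]$. Then $P\in D$ by dominated convergence. Each measure $Q_{ij}$ has constant sign and is finite on $T_i$ by \eqref{eq:moment}.

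\begin{definition}
The univariate and bivariate conditional transition rates are
\[
\Lambda_{ij}(\d u):=\frac{\ind{P_i(u^-)>0}}{P_i(u^-)}\,Q_{ij}(\d u),\qquad\text{where }\tfrac00:=0.
\]
\end{definition}

As in \cite{B}, we assume throughout that the rates are finite, that is, $\|\Lambda\|_v<\infty$. The \emph{support property} is the statement that the indicator discards no mass:
\begin{align}\label{eq:support}
Q_{ij}\big(\{u\in T_i:P_i(u^-)=0\}\big)=0\quad\text{for all }i,j\in\Z^2.
\end{align}

\begin{remark}
Finiteness and \eqref{eq:support} together say that the integrals of $1/P_i(u^-)$ against $Q_{ij}$ are finite without the indicator, which is how the assumption is written in \cite{BaF}. In \cite{B}, property \eqref{eq:support} enters through the forward equation, and again in the limit $\epsilon\to0$, where the integrals with and without the indicator are equated.
\end{remark}

The \emph{forward equation} driven by a family $A$ is
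\begin{align}\label{eq:forward}
f=\Phi f+K_Af,
\end{align}
where the affine map $\Phi:D\to D$ is given by
\[
(\Phi f)_j(t):=\begin{cases}a_j,&j\in\Z,\\ a_{j_2}f_{j_1}(t_1)+a_{j_1}f_{j_2}(t_2)-a_{j_1}a_{j_2},&j\in\Z^2.\end{cases}
\]
By Lemma \ref{lem:stability} it has a unique solution $S(A)\in D$. For $A=\Lambda$ it consists of the equations of Christiansen \cite{C} and Bathke \& Christiansen \cite{BC}, whose derivation we include for completeness.

\begin{lemma}\label{lem:forward}
For univariate indices the identity in \eqref{eq:support} always holds. If \eqref{eq:support} holds, then $P=S(\Lambda)$.
\end{lemma}

\begin{proof}
We work conditionally on $\xi=z$. Fix $i\in\Z$ and a rational $q>s$. Let $\sigma\le\infty$ be the first jump time after $q$, and let $\nu$ be its law restricted to the event $\{Z(q)=i\}$. For $u>q$ we have $P_i(u^-)\ge\nu([u,\infty])$, and this tail is positive for $\nu$-almost every $u$. Every jump out of $i$ after time $s$ is such a $\sigma$ for some rational $q$. So almost surely none of them occurs where $P_i(u^-)=0$, which is the first claim.

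Equation \eqref{eq:flow} and the product of two copies of it both read $I_j(t)-(\Phi I)_j(t)=\sum_iN_{ij}((s,t])$. Take expectations and substitute $Q_{ij}(\d u)=P_i(u^-)\Lambda_{ij}(\d u)$ to get $P-\Phi P=K_\Lambda P$.
\end{proof}

\section{Bivariate Conditional Nelson-Aalen and Aalen-Johansen Estimation}\label{sec:est}

Individual $m$ is observed up to a censoring time $R^m$. The sampling assumptions are those of \cite{B}.

\begin{assumption}\label{as}
The triples $(Z^m,\xi^m,R^m)$, $m\in\mathbb{N}$, are independent copies of $(Z,\xi,R)$. The time $R>s$ is independent of $((Z(t))_{t\ge s},\xi)$, and $\Prob(\tau\le R)>0$.
\end{assumption}

Consider the sample means
\begin{align*}
I^{(n)}_i(t)&:=\frac1n\sum_{m=1}^n\ind{\xi^m=z}\ind{t<R^m}I^m_i(t),\\
N^{(n)}_{ij}(\d u)&:=\frac1n\sum_{m=1}^n\ind{\xi^m=z}\ind{u\le R^m}N^m_{ij}(\d u),
\end{align*}
and denote their expectations by $P^c_i(t)$ and $Q^c_{ij}(\d u)$.

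\begin{definition}
For $\epsilon>0$, the landmark Nelson-Aalen and Aalen-Johansen estimators and their deterministic counterparts are
\begin{align*}
\Lambda^{(n,\epsilon)}_{ij}(\d u)&:=\frac{N^{(n)}_{ij}(\d u)}{I^{(n)}_i(u^-)\vee\epsilon},&P^{(n,\epsilon)}&:=S(\Lambda^{(n,\epsilon)}),\\
\Lambda^{(\epsilon)}_{ij}(\d u)&:=\frac{Q^c_{ij}(\d u)}{P^c_i(u^-)\vee\epsilon},&P^{(\epsilon)}&:=S(\Lambda^{(\epsilon)}).
\end{align*}
\end{definition}

These are the estimators of \cite{B}. There the univariate part of $P^{(n,\epsilon)}$ is written as a product integral and started at the empirical law of $Z(s)$ in the subsample $\{m\le n:\xi^m=z\}$. That law equals $a$ once the subsample is non-empty, hence almost surely for all large $n$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold. If the support property \eqref{eq:support} holds, then almost surely, for all univariate and all bivariate indices,
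\begin{align*}
&\lim_{\epsilon\to0}\lim_{n\to\infty}\sup_{t\in T_i}\big|\Lambda^{(n,\epsilon)}_{ij}(t)-\Lambda_{ij}(t)\big|=0,\\
&\lim_{\epsilon\to0}\lim_{n\to\infty}\sup_{t\in T_i}\big|P^{(n,\epsilon)}_{i}(t)-P_{i}(t)\big|=0.
\end{align*}
If \eqref{eq:support} fails for a pair $i,j\in\Z^2$, then for this pair the first iterated limit is almost surely infinite. In both cases the inner limits exist for all $\epsilon>0$ outside a single null set.
\end{theorem}

The two limits are the assertions of \cite[Theorem 5.9]{B} for bivariate indices, and of \cite[Theorem 5.7]{B} for univariate ones.

\begin{proof}
\emph{Step 1: the sample means.} Let $J$ be the number of jumps of $Z$ in $(s,\tau^*]$. For $i\in\Z$, the map $t\mapsto\ind{t<R}I_i(t)$ on $[s,\tau^*]$ is right-continuous, takes values in $\{0,1\}$ and has at most $J+1$ jumps. It therefore equals $\eta_i([s,t])$ for a random signed measure $\eta_i$ of total variation at most $J+2$. For $i\in\Z^2$ the same representation holds with $\eta_i:=\eta_{i_1}\otimes\eta_{i_2}$, whose total variation is at most $(J+2)^2$. Since $\E[J^2]<\infty$, Lemma \ref{lem:GC} applied to $\ind{\xi=z}\eta_i$ and the strong law of large numbers give, almost surely,
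\begin{align}\label{eq:means}
\|I^{(n)}-P^c\|\to0\qquad\text{and}\qquad C:=\sup_n\|N^{(n)}\|_v<\infty.
\end{align}

\emph{Step 2: the limit in $n$.} Fix $\epsilon>0$. We claim that for every deterministic bounded Borel function $h$ on $T_i$,
\begin{align}\label{eq:key}
\sup_{t\in T_i}\bigg|\int_{(s,t]}h\,\d\Lambda^{(n,\epsilon)}_{ij}-\int_{(s,t]}h\,\d\Lambda^{(\epsilon)}_{ij}\bigg|\xrightarrow[n\to\infty]{a.s.}0.
\end{align}
The map $x\mapsto1/(x\vee\epsilon)$ has Lipschitz constant $\epsilon^{-2}$. So the first integral differs from
\[
\int_{(s,t]}\frac{h(u)}{P^c_i(u^-)\vee\epsilon}\,N^{(n)}_{ij}(\d u)
\]
by at most $C\epsilon^{-2}\sup|h|\,\|I^{(n)}-P^c\|$, which tends to zero by \eqref{eq:means}. The new integrand is bounded and deterministic. The new integral is thus an average of independent, identically distributed random signed measures with mean $h\,\d\Lambda^{(\epsilon)}_{ij}$, evaluated at $(s,t]$. Lemma \ref{lem:GC} gives \eqref{eq:key}.

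The choice $h=1$ yields $\|\Lambda^{(n,\epsilon)}-\Lambda^{(\epsilon)}\|\to0$. The choice $h(u)=P^{(\epsilon)}_i(u^-)$, together with Lemma \ref{lem:stability} and $\|\Lambda^{(n,\epsilon)}\|_v\le C/\epsilon$, yields
\[
\|P^{(n,\epsilon)}-P^{(\epsilon)}\|\le3e^{2C/\epsilon}\,\big\|(K_{\Lambda^{(n,\epsilon)}}-K_{\Lambda^{(\epsilon)}})P^{(\epsilon)}\big\|\xrightarrow[n\to\infty]{a.s.}0.
\]
Outside one null set both convergences hold for all rational $\epsilon>0$. They extend to all $\epsilon>0$ by equicontinuity: we have $\|\Lambda^{(n,\epsilon)}-\Lambda^{(n,\epsilon')}\|_v\le C|1/\epsilon-1/\epsilon'|$, the same bound holds for $\Lambda^{(\epsilon)}$ with $\|Q^c\|_v$ in place of $C$, and $S$ is Lipschitz on bounded sets. Hence the inner limits in the theorem exist and equal $\sup_t|\Lambda^{(\epsilon)}_{ij}(t)-\Lambda_{ij}(t)|$ and $\sup_t|P^{(\epsilon)}_i(t)-P_i(t)|$.

\emph{Step 3: the limit in $\epsilon$.} Put $g(u):=\Prob(\xi=z)\Prob(u\le R)$, which is positive on $T_i$. Integrating out the independent time $R$ gives $Q^c_{ij}(\d u)=g(u)Q_{ij}(\d u)$ and $P^c_i(u^-)=g(u)P_i(u^-)$, so
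\[
\Lambda^{(\epsilon)}_{ij}(\d u)=\frac{Q_{ij}(\d u)}{P_i(u^-)\vee(\epsilon/g(u))}.
\]
As $\epsilon\downarrow0$, the density increases to $1/P_i(u^-)\in[1,\infty]$. If \eqref{eq:support} holds, this limit is $|Q_{ij}|$-almost everywhere the integrable density of $\Lambda_{ij}$; for univariate indices we use Lemma \ref{lem:forward} here. Dominated convergence gives $\|\Lambda^{(\epsilon)}-\Lambda\|_v\to0$, and then $P^{(\epsilon)}=S(\Lambda^{(\epsilon)})\to S(\Lambda)=P$ in $D$ by Lemmas \ref{lem:stability} and \ref{lem:forward}. If \eqref{eq:support} fails for $i,j$, then $|\Lambda^{(\epsilon)}_{ij}(\tau)|\to\infty$ by monotone convergence, because $Q_{ij}$ has constant sign, whereas $\Lambda_{ij}(\tau)$ is finite.
\end{proof}

\section{Example}\label{sec:example}

We show that \eqref{eq:support} does not follow from the other assumptions. Take $\Z=\{1,2,3\}$, $s=0$, $\xi=Z(0)=1$, $R=6$ and $\tau=(5,5)$, and let $U$ be uniform on $(1,2)$. Independently of $U$, the process follows one of three paths, each with probability $1/3$:
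\begin{itemize}
\item[a)] it stays in state $1$;
\item[b)] it jumps to state $2$ at time $1/2$ and stays there;
\item[c)] it jumps to state $2$ at time $U$, to state $3$ at time $5-U$, and stays there.
\end{itemize}
The measures $Q_{(1,2)j}$ are concentrated on the segment $\{(v,5-v):1<v<2\}$, and $Q_{(1,2)(2,3)}$ has mass $1/3$. At a point $u=(v,5-v)$ of this segment only path c) can contribute to $P_{(1,2)}(u^-)$, so
\[
P_{(1,2)}(u^-)=\tfrac13\,\Prob(v\le U,\ 5-v\le5-U)=\tfrac13\,\Prob(U=v)=0.
\]
Thus \eqref{eq:support} fails.

All rates are nevertheless finite. For $i=(1,2)$, and symmetrically for $i=(2,1)$, they vanish because of the indicator. For $i\in\{1,2,(1,1),(2,2)\}$, paths a) and b) ensure that $P_i(u^-)\ge1/3$ wherever $Q_{ij}$ has mass. State $3$ is never left. So all assumptions of \cite[Theorem 5.9]{B} are met, and yet
\[
\lim_{n\to\infty}\Lambda^{(n,\epsilon)}_{(1,2)(2,3)}(\tau)\stackrel{a.s.}{=}\frac1{3\epsilon},\qquad\Lambda_{(1,2)(2,3)}(\tau)=0.
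\]
The argument for \eqref{eq:support} in \cite[equation (3.6)]{BC} uses that $P_i(u^-)=0$ implies $I_i(u^-)=0$ almost surely. The exceptional null set depends on $u$, and here the union of these sets along the segment has probability $1/3$.

\section{Concluding Remarks}

The consistency of both bivariate landmark estimators comes from the single limit \eqref{eq:key}. With the integrand $1$ it gives the Nelson-Aalen estimator, and with the limiting probabilities as integrand it gives the Aalen-Johansen estimator. The same stability bound then removes the perturbation. The support property, automatic in one dimension, marks exactly the bivariate models in which the theorem is true.

\begin{thebibliography}{99}
\bibitem{An} \textsc{Anselone, P.~M.} \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, 1971.
\bibitem{B} \textsc{Bathke, T.} On the estimation of bivariate conditional transition rates. arXiv:2404.02736, 2024. Numbering as in the version of August 2024.
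\bibitem{BC} \textsc{Bathke, T., and Christiansen, M.~C.} Two-dimensional forward and backward transition rates. \emph{European Actuarial Journal 14} (2024). We refer to the preprint of April 2022, arXiv:2204.12766.
\bibitem{BaF} \textsc{Bathke, T., and Furrer, C.} Non-parametric estimators of scaled cash flows. arXiv:2408.13176, 2024.
\bibitem{BlF} \textsc{Bladt, M., and Furrer, C.} Conditional Aalen--Johansen estimation. \emph{Scandinavian Journal of Statistics 52} (2025), 873--902.
\bibitem{C} \textsc{Christiansen, M.~C.} On the calculation of prospective and retrospective reserves in non-Markov models. \emph{European Actuarial Journal 11} (2021), 441--462.
\bibitem{Dab} \textsc{Dabrowska, D.~M.} Kaplan--Meier estimate on the plane. \emph{The Annals of Statistics 16} (1988), 1475--1489.
\bibitem{DS} \textsc{Datta, S., and Satten, G.~A.} Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters 55} (2001), 403--411.
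\bibitem{GJ} \textsc{Gill, R.~D., and Johansen, S.} A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics 18} (1990), 1501--1555.
\bibitem{GLW} \textsc{Gill, R.~D., van der Laan, M.~J., and Wellner, J.~A.} Inefficient estimators of the bivariate survival function for three models. \emph{Annales de l'I.H.P. Probabilit\'es et statistiques 31} (1995), 545--597.
\bibitem{PS} \textsc{Putter, H., and Spitoni, C.} Non-parametric estimation of transition probabilities in non-Markov multi-state models: The landmark Aalen--Johansen estimator. \emph{Statistical Methods in Medical Research 27} (2018), 2081--2092.
\bibitem{SW} \textsc{Shorack, G.~R., and Wellner, J.~A.} \emph{Empirical Processes with Applications to Statistics}. SIAM, 2009.
\bibitem{VW} \textsc{van der Vaart, A.~W., and Wellner, J.~A.} \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
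\end{thebibliography}

\appendix
\section{Appendix}

The first lemma is the Glivenko-Cantelli theorem for random measures, with the usual bracketing proof, compare \cite[Theorem 2.4.1]{VW}.

\begin{lemma}\label{lem:GC}
Let $\mu$ be the difference of two random measures with finite expected mass on a compact rectangle $[s,b]\subset\mathbb{R}^d$, and let $\mu^{(n)}$ be the average of the first $n$ in a sequence of independent copies of $\mu$. Then
\[
\sup_{t\in[s,b]}\big|\mu^{(n)}([s,t])-\E[\mu([s,t])]\big|\xrightarrow[n\to\infty]{a.s.}0.
\]
\end{lemma}

\begin{proof}
We may assume $\mu\ge0$. Put $\nu:=\E[\mu]$ and fix $\delta>0$. On the $k$-th axis choose a finite grid, containing $s$ and $b_k$, such that the $k$-th marginal of $\nu$ gives mass at most $\delta$ to each open interval between neighbouring grid points. If $t_k$ is a grid point, let $L_k=U_k:=[s,t_k]$. If it lies strictly between neighbours $c<c'$, let $L_k:=[s,c]$ and $U_k:=[s,c')$. The products $L:=\prod_kL_k$ and $U:=\prod_kU_k$ satisfy
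\[
L\subseteq[s,t]\subseteq U,\qquad\nu(U\setminus L)\le d\,\delta.
\]
Only finitely many sets $L$ and $U$ occur as $t$ varies. The strong law of large numbers for these sets shows that the upper limit of the supremum is almost surely at most $d\,\delta$. Let $\delta\to0$ along a sequence.
\end{proof}

The second lemma is Gronwall's inequality for the forward equation.

\begin{lemma}\label{lem:stability}
For every family $A$ of finite signed measures, \eqref{eq:forward} has a unique solution $S(A)\in D$. For any two such families,
\[
\|S(A)-S(B)\|\le3e^{2\|A\|_v}\,\|(K_A-K_B)S(B)\|.
\]
In particular, $S$ is Lipschitz from $\|\cdot\|_v$ to $\|\cdot\|$ on every $\|\cdot\|_v$-bounded set.
\end{lemma}

\begin{proof}
Put $\alpha:=\|A\|_v$. The operator $K_A$ acts separately on the univariate and on the bivariate part of $D$. On either part let $|A|:=\sum_{i,j}|A_{ij}|$. Since $(K_Af)(u^-)$ is an integral over $(s,u)$, the power $K_A^k$ integrates over strictly increasing chains. The $k!$ sets obtained from $\{u^1<\dots<u^k\}$ by permuting the points are disjoint, so the operator norm of $K_A^k$ is at most
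\[
|A|^{\otimes k}\big(\{u^1<\dots<u^k\}\big)\le\alpha^k/k!.
\]
Hence $\mathrm{Id}-K_A$ has the inverse $G:=\sum_{k\ge0}K_A^k$, of norm at most $e^\alpha$. As $\Phi f$ has a constant univariate part and depends only on the univariate part of $f$, the equation $f=G\Phi f$ determines first the univariate and then the bivariate part of $f$. This gives existence and uniqueness.

Let $f:=S(A)$, $\tilde f:=S(B)$ and $r:=(K_A-K_B)\tilde f$. Subtracting the two equations gives
\[
f-\tilde f=G(\Phi f-\Phi\tilde f+r).
\]
The univariate part of $f-\tilde f$ therefore has norm at most $e^\alpha\|r\|$. As $a$ is a unit vector, it follows that $\|\Phi f-\Phi\tilde f\|\le2e^\alpha\|r\|$, and so $\|f-\tilde f\|\le3e^{2\alpha}\|r\|$.

Finally, $\|r\|\le\|A-B\|_v\|S(B)\|$. The case $B=0$ shows that $S$ is bounded on bounded sets, and the Lipschitz property follows.
\end{proof}

\end{document}
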